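\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{{\cal F}}
\def\C{{\cal C}}
\def\D{{\cal D}}
\def\tr{\mathop{\rm tr}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Minimax filtering of the volatility of diffusion processes
from discretely observed data in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One path of a $d$-dimensional diffusion $X$ with unknown drift and unknown
volatility function $g$ is sampled at intervals of length $\Delta$. We
determine how accurately the spot volatility $g(X_\tau)$ can be estimated at
a fixed time $\tau$. If $g$ has H\"older smoothness $\beta$, the minimax mean
squared error is of order $\Delta^{2\beta/(2\beta+1)}$ for $d=1$ (with
$\beta>1/2$), of order $(\Delta/\log(1/\Delta))^{\beta/(\beta+1)}$ for $d=2$,
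and of order $\Delta^{\beta/(\beta+1)}$ for every $d\ge3$. A single recursive
filter attains these rates for all such $\beta$, with no logarithmic loss. It
needs no bandwidth, no initial value and no model for the drift, and its cost
per observation is polylogarithmic in $1/\Delta$. The coefficients may be
unbounded, and no recurrence is assumed.
\end{abstract}

\section{Introduction}

A diffusion observed over a bounded period reveals only part of its
coefficients. The drift cannot be recovered, and neither can the volatility
function $g$ at states from which the path stays away. One may still hope to
recover the volatility in force at the present time $\tau$, that is,
$g(X_\tau)$. Shoji (2006) proposed to do so by a recursive filter that requires
no bandwidth. His main theorem asserts mean square consistency, without a
rate, for a scalar diffusion with a twice differentiable $g$. It supposes a
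parametric drift, a known initial volatility and a time span tending to
infinity. As we explain in Section 4, that recursion is not consistent in
general, so a different filter is needed.

Two other lines of work bear on the problem. The first averages squared
increments over a recent time window, as in Foster and Nelson (1996). This
works in any dimension. However, $g(X_t)$ is in general as rough in $t$ as a
Brownian motion, so the mean squared error is of order $\Delta^{1/2}$ however
smooth $g$ may be. Here $\Delta$ is the sampling interval.

The second line estimates the function $g$. For scalar diffusions on a fixed
time span, see Florens-Zmirou (1993), Hoffmann (1999, 2001), Jacod (2000),
Chorowski (2018) and Ella-Mintsa (2025). In particular, Hoffmann obtained the
minimax rate $\Delta^{\beta/(2\beta+1)}$ for smoothness $\beta$, on an interval
where the local time is bounded below. These results concern a fixed state or
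an integrated loss, and not the state occupied at a given instant. In several
dimensions, Brugi\`ere (1993) proved a central limit theorem for a
nonparametric estimator. The more recent theory lets the time span grow; see
Bandi and Moloche (2018), Hoffmann and Ray (2022) and Gloter and Yoshida
(2026). There the squared error over a H\"older class is of order
$N^{-2\beta/(2\beta+d)}$ for $N$ observations, which deteriorates with the
dimension $d$. Gloter and Yoshida point out that the methods for a fixed span
rest on local time, which ties them to one dimension.

We show that on a fixed span the minimax mean squared error for $g(X_\tau)$ is
of order
\begin{equation}\label{rate}
R_\Delta=
\begin{cases}
\Delta^{2\beta/(2\beta+1)}, & d=1,\ \beta>1/2,\\
\bigl(\Delta/\log(1/\Delta)\bigr)^{\beta/(\beta+1)}, & d=2,\ \beta>0,\\
\Delta^{\beta/(\beta+1)}, & d\ge3,\ \beta>0,
\end{cases}
\end{equation}
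and we construct one recursive filter that attains it without knowing $\beta$.
Thus the rate does not suffer from the curse of dimensionality, and for
$\beta>1$ it improves on time windows in every dimension. For $d=1$ the
exponent is Hoffmann's. What is added in that case is that it holds at the
current state, in unconditional mean square, recursively, and adaptively
without a logarithm. For $d\ge2$ we know of no earlier determination of the
rate. The three cases reflect the number of cubes of side $h$ met by the path,
which is of order $h^{-1}$, $h^{-2}/\log(1/h)$ and $h^{-2}$ respectively. For
random walks this trichotomy goes back to Dvoretzky and Erd\H os (1951).

Several ingredients are borrowed. The basic recursion and Lemma \ref{lm:vaw}
are due to Vovk (2001) and Azoury and Warmuth (2001). Its use in two layers
appears in Rokhlin (2025) and Rokhlin and Karapetyants (2026). Multiscale
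constructions in sequential regression are found in Gaillard and Gerchinovitz
(2015), and adaptation to the dimension of the design in Kuzborskij and
Cesa-Bianchi (2020). Kalman recursions on trees are due to Chou, Willsky and
Benveniste (1994). Han, Jana and Wu (2021), following Yang and Barron (1999),
average over starting times to turn a cumulative risk bound into a bound at
one time for a stationary Markov chain. Our process is not stationary, and we
use a Harnack inequality in place of stationarity. The lower bound adapts the
method of Assouad (1983).

Section 2 defines the filter and Section 3 states the theorems. Section 4
gives examples and the comparison with Shoji's recursion. Section 5 concludes,
and the proofs are collected in the appendix.

\section{Multiscale model}\label{model}

Let $X$ be a diffusion in $\R^d$ with
\begin{equation}\label{SDE}
dX_t=\mu(X_t)dt+\sigma(X_t)dB_t,\qquad X_0=\xi,
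\end{equation}
and let $g=\sigma\sigma'$, where a prime denotes transposition. Put
$t_k=k\Delta$ and $x_k=X_{t_k}$, with $\Delta\le1/4$. The entries of $g$ are
estimated separately. For the entry $(a,b)$ the responses are
\[
z_k=(x^a_{k+1}-x^a_k)(x^b_{k+1}-x^b_k)/\Delta,\qquad k\ge0 .
\]
Given vectors of regressors $\phi_0,\phi_1,\dots$, define
\begin{equation}\label{vaw}
A_k=I+\sum_{i\le k}\phi_i\phi_i',\qquad
\hat z_k=\phi_k'A_k^{-1}\sum_{i<k}z_i\phi_i .
\end{equation}
Equivalently, $\hat z_k=u'\phi_k$, where $u$ minimizes
\begin{equation}\label{ridge}
|u|^2+\sum_{i<k}(z_i-u'\phi_i)^2+(u'\phi_k)^2 .
\end{equation}
This is the Kalman filter for a constant state $u$, in which the response
$z_k$, not yet available at time $t_k$, is provisionally set to zero. Our
filter is built from (\ref{vaw}) in three steps.

First, we choose the state. Let $\D_j$ be the family of dyadic cubes
$Q=c_Q+[0,2^{-j})^d$ with $c_Q\in2^{-j}\Z^d$, and put
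\[
J=\lceil\log_2(1/\Delta)\rceil,\qquad K=J\lceil\log J\rceil,\qquad
\Gamma=\{i/J:1\le i\le K\}.
\]
For $\gamma\in\Gamma$, let $\phi^\gamma(x)$ be the vector with coordinates
\[
\phi^\gamma_{Q,\alpha}(x)=2^{-j\gamma}\,1_Q(x)\,\bigl(2^j(x-c_Q)\bigr)^\alpha,
\qquad 0\le j\le J,\quad Q\in\D_j,\quad|\alpha|\le\gamma,
\]
where $\alpha$ is a multi-index. Only finitely many coordinates are nonzero.
Let $\hat z^\gamma_k$ be the output of (\ref{vaw}) for
$\phi_k=\phi^\gamma(x_k)$. The state thus attaches a polynomial to each cube,
and this polynomial corrects those of the larger cubes containing it.

Second, we combine the values of $\gamma$ by running (\ref{vaw}) once more,
with $\phi_k=(\hat z^\gamma_k)_{\gamma\in\Gamma}\in\R^K$. The outputs for all
entries $(a,b)$ form a matrix $\tilde g_k=\tilde g_k(x_0,\dots,x_k)$.

Third, we discard an initial stretch of data of random length. For each
$l\ge2$ draw an integer $s_l$ uniformly from $[2^{l-2},2^{l-1})$,
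independently of $X$. The estimate of $g(X_{t_n})$ is
\begin{equation}\label{filter}
\hat g_n=\tilde g_{n-s_l}(x_{s_l},\dots,x_n),\qquad 2^l\le n<2^{l+1}.
\end{equation}
Its only inputs, apart from these draws, are $\Delta$ and the observations up
to time $t_n$. By convexity, our bound for $\hat g_n$ also holds for the
nonrandomized estimate obtained by averaging (\ref{filter}) over $s_l$. It
also holds after projection on the nonnegative definite matrices.

The filter (\ref{filter}) is cheap to update. Fix $\gamma$. For a polynomial
$P$ of degree at most $\gamma$, let $\|P\|_Q$ be the Euclidean norm of the
coefficients of $P1_Q$ in the basis $(\phi^\gamma_{Q,\alpha})_\alpha$. For
$Q\in\D_J$, let $W_Q(P)$ be the sum of the squared residuals in (\ref{ridge})
of the points in $Q$ when the fitted function on $Q$ is $P$. Moving up the
tree, put
\[
V_Q(P)=\min_{P_1}\bigl\{\|P_1\|_Q^2+W_Q(P+P_1)\bigr\},\qquad
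W_Q=\sum_{Q_1\text{ child of }Q}V_{Q_1}.
\]
These are quadratic functions of at most $(\gamma+1)^d$ variables, and they
vanish on unvisited cubes. At step $k$ they change only on the cubes containing
$x_{k-1}$ or $x_k$. We then obtain $\hat z^\gamma_k$ by starting from $P=0$ and
adding the minimizers $P_1$ along the cubes containing $x_k$, from level $0$
to level $J$. The second step is a rank one update in dimension $K$. At most
three of the starting points $s_l$ are in use at any time. For fixed $d$, the
total is $O(\log^3(1/\Delta))$ arithmetic operations and memory accesses per
observation.

\section{Optimality of the model}

Write $|\cdot|$ for the Euclidean norm of a vector or matrix, and
$\jb{x}=1+|x|$. Fix $d$, $\xi$, $\beta>0$ and $L\ge2d$, with $\beta>1/2$ if
$d=1$. Let $r$ be the largest integer strictly less than $\beta$. We work in
the following setting.

\begin{enumerate}
\item {\em Observation}: The times $0<\tau\le T$ are fixed, $\tau=t_n$, and
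$N=\lfloor T/\Delta\rfloor$. We observe $x_0,\dots,x_N$, and $\Delta\to0$.
\item {\em Growth}: The coefficients are Borel and
$|\mu(x)|+|\sigma(x)|\le L\jb{x}$. From every starting point $x$, equation
(\ref{SDE}) has a weak solution, with a unique law $P_x$. In particular $X$ is
strong Markov.
\item {\em Smoothness}: Each entry $f$ of $g$ is of class $C^r$, and for
$|x-y|\le1$,
\begin{align*}
|\partial^\alpha f(x)|&\le L\jb{x}^L &&(|\alpha|\le r),\\
|\partial^\alpha f(x)-\partial^\alpha f(y)|&\le L\jb{x}^L|x-y|^{\beta-r}
&&(|\alpha|=r).
\end{align*}
\item {\em Nondegeneracy}: $g(x)\ge L^{-1}I$ for $|x-\xi|\le1/L$. If $d=2$, we
also require $g(x)\ge L^{-1}\jb{x}^{-L}I$ for all $x$.
\end{enumerate}

Let $\C$ be the class of models satisfying conditions 2--4. Let
$\C_0\subset\C$ consist of the models with $\mu=0$ and $I/2\le g\le2I$ for
which the entries of $g-I$ satisfy the bounds in condition 3 with $1$ in place
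of $L\jb{x}^L$.

Below, $C$, $c$ and $q$ are positive constants that may change from line to
line. They depend only on $d,\beta,L,\xi,\tau,T$. All statements are for
$\Delta$ below a threshold depending on the same quantities. The rate
$R_\Delta$ is given by (\ref{rate}).

We begin with the error accumulated along the path.

\begin{theorem}\label{th:cum}
For every model in $\C$ and every starting point $x$,
\[
\Delta\sum_{k=0}^N E_x|\tilde g_k-g(X_{t_k})|^2\le C\jb{x}^qR_\Delta .
\]
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip\noindent
The random starting point converts this into a bound at a prescribed time.

\begin{theorem}\label{th:up}
For every model in $\C$, $\;E_\xi|\hat g_n-g(X_\tau)|^2\le CR_\Delta$.
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip\noindent
No estimator has a better rate, even if it knows the drift and uses the
observations after time $\tau$.

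\begin{theorem}\label{th:low}
For every estimator $\bar g$ based on $x_0,\dots,x_N$, randomized or not,
\[
\sup_{\C_0}E_\xi|\bar g-g(X_\tau)|^2\ge cR_\Delta .
\]
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip\noindent
Theorems \ref{th:up} and \ref{th:low} together give the main result.

\begin{theorem}\label{th:main}
Let $d\ge2$ and $\beta>0$, or $d=1$ and $\beta>1/2$. Then
\[
cR_\Delta\le\inf_{\bar g}\sup_{\C}E_\xi|\bar g-g(X_\tau)|^2
\le\sup_{\C}E_\xi|\hat g_n-g(X_\tau)|^2\le CR_\Delta,
\]
where the filter $(\hat g_n)$ does not depend on $\beta$, $L$, $\tau$ or $T$.
\end{theorem}

\section{Examples}

\subsection{Scalar diffusions with Lipschitz coefficients}

Let $d=1$, let $\mu$ and $\sqrt g$ be Lipschitz, and let $g(\xi)>0$. These
hypotheses are contained in those of Shoji (2006). They imply conditions 2--4
with $\beta=1$ and some $L$, so
\[
E_\xi|\hat g_n-g(X_\tau)|^2=O(\Delta^{2/3}).
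\]
If $g$ has a second derivative of polynomial growth, the error is
$O(\Delta^{4/5})$. For $dX_t=(1-X_t)dt+X_tdB_t$ with $\xi=1$, one of Shoji's
test equations, it is $O(\Delta^{1-\epsilon})$ for every $\epsilon>0$. The
process is not stopped in any of these bounds. Since $\hat g_n$ uses no data
after $\tau$, they hold whether or not the total span tends to infinity.

\subsection{Comparison with the quadratic recursion}

Shoji's filter represents the second derivative of $g$ by one constant
$\theta$, and his theorem is stated for any $\theta\ne0$. When the drift is
known to vanish, his recursion reduces to
\[
Y_k=e^{\theta\Delta/2}Y_{k-1}+\kappa_k(x_k-x_{k-1}),\qquad Y_0=g(\xi),
\]
where the gain $\kappa_k$ is a deterministic affine function of $x_{k-1}$. If
$X$ is a standard Brownian motion, then $g\equiv1$, whereas
$EY_n=e^{\theta\tau/2}$ for every $\Delta$. So this recursion is not
consistent under the Lipschitz and smoothness hypotheses alone. His argument
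also supposes that an auxiliary process never vanishes. Apart from that, the
proof of his Theorem 2 iterates an error bound across the sampling times
without counting the jumps that his local approximation makes at those times.
None of his theorems is used here.

\subsection{Several dimensions}

Let $g$ be uniformly elliptic and bounded, with bounded derivatives up to
order two, and let $\mu$ be bounded and measurable. The mean squared error of
the filter is $O((\Delta/\log(1/\Delta))^{2/3})$ in the plane and
$O(\Delta^{2/3})$ in every higher dimension. If $g$ is only Lipschitz and
$d\ge3$, Theorem \ref{th:low} shows that the order $\Delta^{1/2}$ of a time
window cannot be improved. In that case, knowing that the volatility is a
function of the observed state does not change the rate.

\section{Concluding remarks}

The accuracy with which the current volatility can be estimated is governed by
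the size of the range of the path, and the order of this size is the same in
all dimensions from three on. A multiscale version of Kalman's recursion
attains that accuracy with no tuning.

We have not treated the scalar case with $\beta\le1/2$, where the optimal
spatial scale is no larger than a single increment. Nor have we considered
sharp constants, jumps or observation noise. The results are asymptotic, and
we make no claim about performance in small samples.

\section{Appendix for proofs}

For $0<\ell\le1$ put
\[
G(\ell)=\ell\quad(d=1),\qquad G(\ell)=\ell^2\log(e/\ell)\quad(d=2),\qquad
G(\ell)=\ell^2\quad(d\ge3).
\]
Then $G(\ell)/\ell$ is nondecreasing, $G(\ell)/\ell^2$ is nonincreasing, and
$\ell^2\le G(\ell)\le\ell$. Define $h\in(0,1)$ by
\begin{equation}\label{def:h}
h^{2\beta}G(h)=\Delta ,
\end{equation}
so that $cR_\Delta\le h^{2\beta}\le CR_\Delta$. Put $\delta=\min(\beta,1)$. In
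our range of $\beta$,
\begin{equation}\label{h}
\Delta^{1/2-c}\le h\le\Delta^c,\qquad\text{and hence}\qquad
h^{2\beta}\ge\max(\Delta^{\beta},\Delta^{1-c})\ge\Delta^\delta .
\end{equation}
Condition 2 gives the standard moment bound
\begin{equation}\label{mom}
E_x\sup_{s\le t}|X_s-x|^p\le C_p\jb{x}^pt^{p/2}\qquad(p\ge2,\ t\le T+1).
\end{equation}

\begin{lemma}\label{lm:vaw}
In (\ref{vaw}), let $\lambda_k=\phi_k'A_k^{-1}\phi_k$. For every vector $u$,
with sums over $0\le k\le N$,
\[
\sum(z_k-\hat z_k)^2\le\sum(z_k-u'\phi_k)^2+|u|^2+\sum z_k^2\lambda_k .
\]
Moreover $\lambda_k\le\log(\det A_k/\det A_{k-1})$, where $A_{-1}=I$, and
$|\hat z_k|\le\sum_{i<k}|z_i|$.
\end{lemma}
\noindent{\bf proof:}
We have $\det A_{k-1}/\det A_k=1-\lambda_k$, which gives the second claim and
$\lambda_k<1$. For $i\le k$ we have $\phi_i'A_k^{-1}\phi_i\le\lambda_i<1$.
Hence $|\phi_k'A_k^{-1}\phi_i|\le1$, which gives the third claim.

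Let $b_k=\sum_{i\le k}z_i\phi_i$. The Sherman--Morrison formula gives
$A_{k-1}^{-1}\ge A_k^{-1}+A_k^{-1}\phi_k\phi_k'A_k^{-1}$. Therefore
\begin{align*}
b_k'A_k^{-1}b_k&=b_{k-1}'A_k^{-1}b_{k-1}+2z_k\hat z_k+z_k^2\lambda_k\\
&\le b_{k-1}'A_{k-1}^{-1}b_{k-1}-\hat z_k^2+2z_k\hat z_k+z_k^2\lambda_k .
\end{align*}
Sum over $k$. The first claim follows because the minimum over $u$ of
$\sum(z_k-u'\phi_k)^2+|u|^2$ is $\sum z_k^2-b_N'A_N^{-1}b_N$.
\hfill$\Box$

\begin{lemma}\label{lm:bias}
Let $f=g_{ab}$ and $m_k=E[z_k\mid\F_{t_k}]$, where $(\F_t)$ is the filtration
of $X$. Then
\[
E[z_k^2\mid\F_{t_k}]\le C\jb{x_k}^4,\qquad
(m_k-f(x_k))^2\le C\jb{x_k}^qh^{2\beta}.
\]
\end{lemma}
\noindent{\bf proof:}
By the Markov property we may take $k=0$ and $x_0=x$. The first bound is
(\ref{mom}). Write $X_\Delta-x$ as a stochastic integral plus a drift
integral. Their $L^2$ norms are at most $C\jb{x}\Delta^{1/2}$ and
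$C\jb{x}\Delta$. The It\^o isometry then gives
\[
\Bigl|m_0-\frac1\Delta\int_0^\Delta E_xf(X_t)dt\Bigr|\le C\jb{x}^2\Delta^{1/2}.
\]
By condition 3, $|f(y)-f(x)|\le C(\jb{x}+\jb{y})^L|y-x|^\delta$ for all $x,y$.
With (\ref{mom}) this yields $|m_0-f(x)|\le C\jb{x}^q\Delta^{\delta/2}$. Now
use (\ref{h}).
\hfill$\Box$

\begin{lemma}\label{lm:range}
For each $p\ge0$ there are $C$ and $q$, depending also on $p$, such that for
all $x$ and $j\ge0$,
\[
\sum_{Q\in\D_j}\jb{c_Q}^pP_x(X\text{ visits }\bar Q\text{ during }[0,T])
\le\frac{C\jb{x}^q}{G(2^{-j})}.
\]
\end{lemma}
\noindent{\bf proof:}
Put $\ell=2^{-j}$. If $d=1$, at most $3+2\sup_{t\le T}|X_t|/\ell$ intervals
are visited, and (\ref{mom}) suffices. Let $d\ge2$ and
$k_\ell(v)=(1+|v|^2/\ell^2)^{-d}1_{\{|v|\le1\}}$. We claim that for all $y$,
\begin{equation}\label{occ}
E_y\int_0^1k_\ell(X_t-y)dt\ge c\jb{y}^{-q}G(\ell).
\end{equation}
Granting this, the strong Markov property at the hitting time of $\bar Q$
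gives
\[
c\jb{c_Q}^{-q}G(\ell)\,P_x(X\text{ visits }\bar Q\text{ during }[0,T])
\le E_x\int_0^{T+1}\sup_{y\in\bar Q}k_\ell(X_t-y)dt .
\]
Since $\sum_{i\in\Z^d}(1+|i|^2)^{-d}<\infty$, we have
\[
\sum_{Q\in\D_j}\jb{c_Q}^{p+q}\sup_{y\in\bar Q}k_\ell(v-y)\le C\jb{v}^{p+q}.
\]
Summation over $Q$ and (\ref{mom}) then prove the lemma.

We turn to (\ref{occ}). By (\ref{mom}), $P_y(|X_t-y|\le\ell)\ge1/2$ for
$t\le c\ell^2\jb{y}^{-2}$. Hence
\begin{equation}\label{occ0}
E_y\int_0^1k_\ell(X_t-y)dt\ge c\jb{y}^{-2}\ell^2,
\end{equation}
which settles the case $d\ge3$.

Let $d=2$ and $Y_t=g(y)^{-1/2}(X_t-y)$. By conditions 2--4 there is
$\Lambda=C\jb{y}^q\ge1$ with the following properties. We have
$|X_t-y|\le\Lambda|Y_t|$. While $|Y_t|\le1/\Lambda$, the drift of $Y$ has norm
at most $\Lambda$, and its diffusion matrix is within $\Lambda|Y_t|^\delta$ of
$I$. Put
\[
\vartheta=\delta/4,\qquad s(v)=\ell^2+|v|^2,\qquad F=\log s-s^\vartheta .
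\]
In the plane, $\tr D^2\log s=4\ell^2s^{-2}$ and
$\tr D^2s^\vartheta\ge4\vartheta^2s^{\vartheta-1}$. Where $s\le1$, we have
$|DF|\le Cs^{-1/2}$ and $|D^2F|\le Cs^{-1}$. So, while $s(Y_t)\le1$ and
$|Y_t|\le1/\Lambda$, the drift of $F(Y_t)$ is at most
\[
2\ell^2s^{-2}-2\vartheta^2s^{\vartheta-1}+C\Lambda s^{2\vartheta-1}.
\]
Choose $\rho=c\Lambda^{-1/(2\vartheta)}\le1/(2\Lambda)$ with $c$ small. Then,
for $\ell\le\rho$ and $|Y_t|\le\rho$, this drift is at most $2\ell^2s^{-2}$,
and the drift of $|Y_t|^2$ is at least $1$.

If $\ell>e^{-3}\rho^2$, then $\log(e/\ell)\le C\jb{y}$, and (\ref{occ0})
implies (\ref{occ}). Suppose $\ell\le e^{-3}\rho^2$, and let
$S=1\wedge\inf\{t:|Y_t|=\rho\}$. Then
\[
P_y(S=1)\le E_yS\le E_y|Y_S|^2\le\rho^2\le1/2 .
\]
Thus $s(Y_S)\ge\rho^2$ with probability at least $1/2$, and always
$\ell^2\le s(Y_S)\le1$. It\^o's formula gives
\[
E_y\int_0^S\frac{2\ell^2}{s(Y_t)^2}dt\ge E_yF(Y_S)-F(0)
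\ge\log\frac\rho\ell-1\ge\frac12\log\frac e\ell .
\]
For $t\le S$ we have $\ell^4s(Y_t)^{-2}\le\Lambda^4k_\ell(X_t-y)$, and
(\ref{occ}) follows.
\hfill$\Box$

\medskip\noindent{\bf proof of theorem \ref{th:cum}:}
Fix an entry $f=g_{ab}$. Write $E=E_x$, and let sums over $k$ run from $0$ to
$N$. Suppose that $\phi_k$ and $f_k$ are $\F_{t_k}$-measurable and that $f_k$
is square integrable. Suppose also that a random vector $u$ satisfies
$u'\phi_k=f_k$ for all $k\le N$. It may depend on the whole path. Take
expectations in Lemma \ref{lm:vaw} and subtract $E\sum(z_k-m_k)^2$ from both
sides. Since $\hat z_k$, $f_k$ and $\lambda_k$ are $\F_{t_k}$-measurable,
Lemma \ref{lm:bias} gives
\begin{equation}\label{oracle}
E\sum(\hat z_k-m_k)^2\le E\sum(f_k-m_k)^2+E|u|^2+CE\sum\jb{x_k}^4\lambda_k .
\end{equation}
We apply this to each of the two layers. Put
\[
B=h^{2\beta}/\Delta=1/G(h).
\]

{\em The first layer.}
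For small $\Delta$ there is $\gamma\in\Gamma$ with
$\beta\le\gamma\le\beta+1/J$. Define $j_*$ by $2^{-j_*}\le h<2^{1-j_*}$. By
(\ref{h}), $j_*\le J$. The monotonicity properties of $G$ give
\begin{equation}\label{geom}
1/G(2^{-j})\le4\cdot2^{j-j_*}B\qquad(0\le j\le j_*).
\end{equation}
Let $\nu_Q$ be the number of $k\le N$ with $x_k\in Q$.

For $Q\in\D_j$, let $T_Q$ be the Taylor polynomial of $f$ of degree $r$ at
$c_Q$. On $Q$ we have $|f-T_Q|\le C\jb{c_Q}^L2^{-j\beta}$. Put $P_Q=T_Q$ if
$j=0$. Otherwise put $P_Q=T_Q-T_{Q^+}$, where $Q^+$ is the parent of $Q$. Then
$|P_Q|\le C\jb{c_Q}^L2^{-j\beta}$ on $Q$. Rescale $Q$ to the unit cube, on
which all norms on polynomials of degree at most $r$ are equivalent. For
$j\le J$ we get
\[
\|P_Q\|_Q\le C\jb{c_Q}^L2^{j(\gamma-\beta)}\le2C\jb{c_Q}^L .
\]
Let $u$ consist of the coefficients of $P_Q$ for the cubes with $j\le j_*$ and
$\nu_Q>0$, and of zeros elsewhere. The sum over levels telescopes, so
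$f_k=u'\phi^\gamma(x_k)$ equals $T_Q(x_k)$, where $x_k\in Q\in\D_{j_*}$. This
is a deterministic function of $x_k$, so (\ref{oracle}) applies. By Lemma
\ref{lm:bias} and (\ref{mom}),
\[
E\sum(f_k-m_k)^2\le C\jb{x}^qB .
\]
By Lemma \ref{lm:range} and (\ref{geom}),
\[
E|u|^2\le C\jb{x}^q\sum_{j\le j_*}1/G(2^{-j})\le C\jb{x}^qB .
\]

It remains to bound the last term of (\ref{oracle}). The matrices $A_k$ are
block diagonal, with one block for each unit cube $U\in\D_0$, and step $k$
changes only the block containing $x_k$. By Lemma \ref{lm:vaw}, the sum of
$\lambda_k$ over $x_k\in U$ is at most the logarithm of the determinant of
that block of $A_N$. The diagonal entry indexed by $(Q,\alpha)$, with
$Q\in\D_j$, is at most $1+4^{-j\beta}\nu_Q$. There are at most $(\beta+2)^d$
values of $\alpha$. Hadamard's inequality therefore gives
\[
\sum\jb{x_k}^4\lambda_k\le
C\sum_{j=0}^J\sum_{Q\in\D_j}\jb{c_Q}^4\log(1+4^{-j\beta}\nu_Q).
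\]
For any $w\ge1$,
\[
\log(1+4^{-j\beta}\nu_Q)\le1_{\{\nu_Q>0\}}\log w+4^{-j\beta}\nu_Q/w .
\]
Take $w=4^{(\beta+1)(j_*-j)}$ for $j\le j_*$, and $w=1$ for $j>j_*$. By
(\ref{mom}), $E\sum_{Q\in\D_j}\jb{c_Q}^4\nu_Q\le C\jb{x}^4/\Delta$. Together
with Lemma \ref{lm:range} and (\ref{geom}), this yields
\begin{align*}
E\sum\jb{x_k}^4\lambda_k
&\le C\jb{x}^qB\Bigl\{\sum_{j\le j_*}\bigl((j_*-j)2^{j-j_*}+4^{j-j_*}\bigr)
+\sum_{j>j_*}4^{-(j-j_*)\beta}\Bigr\}\\
&\le C\jb{x}^qB .
\end{align*}
We have shown that
\begin{equation}\label{first}
E\sum(\hat z^\gamma_k-m_k)^2\le C\jb{x}^qB .
\end{equation}

{\em The second layer.}
Now $\phi_k\in\R^K$ is the vector of outputs of the first layer. Let $u$ be
the unit vector selecting the above $\gamma$, so that $f_k=\hat z^\gamma_k$.
Put $W=\sum|\phi_k|^2$. By Lemma \ref{lm:vaw},
\[
\sum\lambda_k\le K\log(1+W),\qquad W\le K(N+1)^2\sum z_k^2 .
\]
In particular $EW\le CK\Delta^{-3}\jb{x}^4$. The function $\log^2(e+\cdot)$ is
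concave on $[0,\infty)$. The Cauchy--Schwarz and Jensen inequalities give
\[
E\sum\jb{x_k}^4\lambda_k
\le K\bigl(E\max_k\jb{x_k}^8\bigr)^{1/2}\log(e+EW)\le C\jb{x}^5KJ .
\]
By (\ref{h}), $B\ge\Delta^{-c}$, so $1+KJ\le CB$. Thus (\ref{oracle}) and
(\ref{first}) give
\[
E\sum\bigl((\tilde g_k)_{ab}-m_k\bigr)^2\le C\jb{x}^qB .
\]
By Lemma \ref{lm:bias} we may replace $m_k$ by $f(x_k)$. Multiply by $\Delta$
and sum over the entries.
\hfill$\Box$

\begin{lemma}\label{lm:harnack}
For every Borel function $F\ge0$ and every $s\in[\tau/8,\tau/2]$,
\[
E_\xi F(X_s)\le CE_\xi F(X_\tau).
\]
\end{lemma}
\noindent{\bf proof:}
Let $U$ be the open ball with center $\xi$ and radius $1/L$. On $\bar U$ the
drift is bounded, and $g$ is continuous and uniformly elliptic. We use two
classical facts about the equation
\[
\partial_tv=\tfrac12\tr(gD^2v)+\mu'Dv\qquad\text{in }(0,2\tau)\times U .
\]
Fix $p>d+2$. First, for each smooth function $\varphi$ on $\R^{1+d}$ there is
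a solution in the Sobolev space $W^{1,2}_p$ which equals $\varphi$ on the
parabolic boundary (Ladyzhenskaya et al, 1968, Theorem IV.9.1). Second, every
nonnegative solution in this space satisfies $v(s,\xi)\le Cv(\tau,\xi)$ for
$s\in[\tau/8,\tau/2]$. Here $C$ depends only on $d$, $\tau$, $U$, the
ellipticity constant and the bounds of the coefficients on $U$. This is the
Harnack inequality of Krylov and Safonov (1981), applied along a finite chain
of cylinders.

Let $S$ be the exit time from $U$, and let $\pi_t$ be the law of
$(t-S\wedge t,X_{S\wedge t})$ under $P_\xi$. For $\varphi\ge0$, It\^o's
formula for Sobolev functions (Krylov, 1980, Section 2.10) shows that $v\ge0$
and $v(t,\xi)=\int\varphi\,d\pi_t$. Hence
$\int\varphi\,d\pi_s\le C\int\varphi\,d\pi_\tau$ for all smooth $\varphi\ge0$,
and so $\pi_s\le C\pi_\tau$ as measures. Finally put $w(t,x)=E_xF(X_t)\ge0$.
By the strong Markov property, $E_\xi F(X_t)=\int w\,d\pi_t$, and the lemma
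follows.
\hfill$\Box$

\medskip\noindent{\bf proof of theorem \ref{th:up}:}
Let $F_k(x)=E_x|\tilde g_k-g(X_{t_k})|^2$. In (\ref{filter}), the index $s_l$
is uniform on a set $\cal S$ of at least $n/8$ integers, all lying in
$[n/8,n/2]$. By the Markov property, Lemma \ref{lm:harnack} and Theorem
\ref{th:cum},
\begin{align*}
E_\xi|\hat g_n-g(X_\tau)|^2
&=\frac1{|{\cal S}|}\sum_{s\in\cal S}E_\xi F_{n-s}(X_{t_s})\\
&\le\frac Cn\,E_\xi\sum_{k=0}^nF_k(X_\tau)
\le\frac C\tau\,R_\Delta\,E_\xi\jb{X_\tau}^q .
\end{align*}
The last expectation is bounded by (\ref{mom}).
\hfill$\Box$

\medskip
We now prepare the lower bound. A driftless diffusion with bounded, uniformly
elliptic and H\"older continuous $g$ has a transition density with a Gaussian
upper bound (Friedman, 1975, Chapter 6, Sections 4 and 5). The constant
depends only on these bounds and on the time horizon. Thus, uniformly over
$\C_0$,
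\begin{equation}\label{gauss}
p_t(x,y)\le Ct^{-d/2}\exp\bigl(-|y-x|^2/(Ct)\bigr)\qquad(0<t\le2T).
\end{equation}
From here on $j$ ranges over $\Z^d$. Put
\[
Q_j=h(j+[0,1)^d),\qquad Q_j^\circ=h(j+[\eta,1-\eta]^d).
\]
By (\ref{gauss}), $P_\xi(X_t\notin\bigcup_jQ^\circ_j)\le C\eta$ for
$\tau\le t\le2\tau$. Fix $\eta\in(0,1/4)$ so that this is at most $1/2$. Then
fix a smooth function $\psi$, compactly supported in $(0,1)^d$, whose gradient
on $[\eta,1-\eta]^d$ is the first coordinate vector $e_1$.

Let $\epsilon=\kappa h^\beta$, where $\kappa>0$ will be chosen small. The
constants $C$ below do not depend on $\kappa$. For
$\omega\in\{-1,1\}^{\Z^d}$ define
\[
v_\omega(x)=\epsilon h\sum_j\omega_j\psi(x/h-j),\qquad
\Phi_\omega(x)=x+v_\omega(x)e_1,\qquad
\sigma_\omega=(D\Phi_\omega)^{-1}.
\]
Consider the model $dX_t=\sigma_\omega(X_t)dB_t$. Let
$g_\omega=\sigma_\omega\sigma_\omega'$, and let $p_\omega(x,\cdot)$ be its
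transition density over time $\Delta$. On $Q_j$, the function $g_\omega$
depends on $\omega$ only through $\omega_j$, and
\begin{equation}\label{g11}
(g_\omega)_{11}=(1+\epsilon\omega_j)^{-2}\qquad\text{on }Q_j^\circ .
\end{equation}
The derivatives of $g_\omega-I$ of order $i$ are bounded by $C\epsilon h^{-i}$
for $0\le i\le r+1$. The increments of those of order $r$ are therefore at
most
\[
C\epsilon h^{-r}\min(1,|x-y|/h)\le C\kappa|x-y|^{\beta-r}.
\]
So for small $\kappa$ all these models lie in $\C_0$. Also $|Dv_\omega|\le1/2$,
so that $\Phi_\omega$ is a diffeomorphism of $\R^d$. Let $\omega^j$ be
$\omega$ with the sign at $j$ reversed, and put
\[
H_j^2(x)=\int\Bigl(\sqrt{p_\omega(x,y)}-\sqrt{p_{\omega^j}(x,y)}\Bigr)^2dy .
\]

\begin{lemma}\label{lm:hell}
For each small $\kappa$ and all sufficiently small $\Delta$, we have
$\sum_jH_j^2(x)\le C\epsilon^2$ for all $x$ and $\omega$.
\end{lemma}
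\noindent{\bf proof:}
We first compare $p_\omega(x,\cdot)$ with the normal law $N(x,\Delta I)$. Drop
the index $\omega$. By It\^o's formula, $\Phi(X_t)$ is a Brownian motion plus
a drift bounded by $C\epsilon/h$. Let
\[
\bar p(y)=(2\pi\Delta)^{-d/2}
\exp\Bigl(-\frac{|\Phi(y)-\Phi(x)|^2}{2\Delta}\Bigr)(1+\partial_1v(y)),
\]
which is the density of $\Phi^{-1}(\Phi(x)+B_\Delta)$. By Girsanov's theorem,
$p(x,\cdot)$ is positive almost everywhere, and its Kullback--Leibler
divergence from $\bar p$ is at most $C\epsilon^2\Delta/h^2\le C\epsilon^2$.

With $y\sim N(x,\Delta I)$, the divergence of $N(x,\Delta I)$ from $\bar p$ is
\[
E\Bigl[\frac{(y^1-x^1)(v(y)-v(x))}{\Delta}+\frac{(v(y)-v(x))^2}{2\Delta}
-\log(1+\partial_1v(y))\Bigr].
\]
Gaussian integration by parts turns the first term into $E\,\partial_1v(y)$,
which cancels the linear part of the logarithm. Since $|Dv|\le C\epsilon$, the
whole expression is at most $C\epsilon^2$. The squared Hellinger distance is
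bounded by the divergence. So every $p_\omega(x,\cdot)$ is within Hellinger
distance $C\epsilon$ of $N(x,\Delta I)$, and $H_j^2(x)\le C\epsilon^2$ for
every $j$.

We use this bound for the cubes within distance $h$ of $x$, whose number is
bounded. Suppose that $Q_j$ is at distance $a\ge h$ from $x$. Drive the
equations for $\omega$ and $\omega^j$ by the same Brownian motion. The
solutions agree until they reach $\bar Q_j$. The squared Hellinger distance is
at most twice the total variation distance, so the exponential martingale
inequality gives $H_j^2(x)\le C\exp(-ca^2/\Delta)$. The sum over these cubes
is at most $C\exp(-ch^2/\Delta)$. By (\ref{h}), this is below $\epsilon^2$ for
small $\Delta$.
\hfill$\Box$

\medskip
Write $P_\omega$ for the law of $(x_0,\dots,x_{2N})$ in the model $\omega$
started at $\xi$, and put $Z^j=dP_{\omega^j}/dP_\omega$.

\begin{lemma}\label{lm:lr}
In the setting of Lemma \ref{lm:hell},
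$\;\sum_jP_\omega(Z^j<1/4)\le CN\epsilon^2$.
\end{lemma}
\noindent{\bf proof:}
Fix $j$, and let $Z_k$ be the likelihood ratio of $(x_0,\dots,x_k)$. It is a
$P_\omega$-martingale with $Z_0=1$, and
\[
E_\omega\bigl[(\sqrt{Z_{k+1}}-1)^2-(\sqrt{Z_k}-1)^2\bigm|x_0,\dots,x_k\bigr]
=\sqrt{Z_k}\,H_j^2(x_k).
\]
Stop at the first $k$ with $|\sqrt{Z_k}-1|\ge1/2$. Before that time
$\sqrt{Z_k}\le3/2$, and on $\{Z^j<1/4\}$ that time is at most $2N$. Hence
\[
\tfrac14P_\omega(Z^j<1/4)\le\tfrac32E_\omega\sum_{k<2N}H_j^2(x_k).
\]
Sum over $j$ and apply Lemma \ref{lm:hell}.
\hfill$\Box$

\medskip\noindent{\bf proof of theorem \ref{th:low}:}
By Jensen's inequality we may suppose that $\bar g=\Psi(x_0,\dots,x_N)$ is not
randomized. Let $\cal R$ be its maximal risk over $\C_0$. For $n\le k<2n$
define
\[
\bar g_k=\Psi\bigl((x_{k-n+i}-x_{k-n}+\xi)_{0\le i\le N}\bigr),
\]
which is a function of $x_0,\dots,x_{2N}$. The class $\C_0$ is invariant under
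translations of the state. Conditioning on $x_{k-n}$ therefore gives
\begin{equation}\label{shift}
E_\omega|\bar g_k-g_\omega(x_k)|^2\le{\cal R}\qquad(n\le k<2n).
\end{equation}

Let $\nu_j$ be the number of $k\in[n,2n)$ with $x_k\in Q_j^\circ$. By the
choice of $\eta$, $\sum_jE_\omega\nu_j\ge n/2$. Two points of one cube are
within $\sqrt d\,h$ of each other, so (\ref{gauss}) gives
\[
\sum_jE_\omega\nu_j^2
\le n+\frac{Cn}\Delta\int_0^\tau\min\{1,(h^2/t)^{d/2}\}dt
\le n+\frac{CnG(h)}\Delta .
\]
By (\ref{def:h}), this is at most $nM$ for an integer $M\le Ch^{-2\beta}$ that
does not depend on $\omega$ or $\kappa$. Let $I_j$ consist of the first
$\min(\nu_j,M)$ of the indices counted by $\nu_j$. Since
$\min(\nu,M)\ge\nu-\nu^2/(4M)$, we have
\begin{equation}\label{count}
\sum_jE_\omega|I_j|\ge n/4 .
\end{equation}

Let $d\omega$ denote the law of independent symmetric signs. By (\ref{shift})
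and (\ref{g11}),
\[
n{\cal R}\ge\sum_j\int E_\omega\sum_{k\in I_j}
\bigl((\bar g_k)_{11}-(1+\epsilon\omega_j)^{-2}\bigr)^2d\omega .
\]
The two values $(1\pm\epsilon)^{-2}$ differ by at least $4\epsilon$, so the
squared distances from any number to them add up to at least $8\epsilon^2$.
The sets $I_j$ and the estimates $\bar g_k$ are functions of the data alone.
Averaging the $j$th term over $\omega$ and $\omega^j$, we obtain
\begin{align*}
n{\cal R}&\ge4\epsilon^2\sum_j\int E_\omega\bigl[|I_j|\min(1,Z^j)\bigr]d\omega\\
&\ge\epsilon^2\int\sum_j\bigl\{E_\omega|I_j|-MP_\omega(Z^j<1/4)\bigr\}d\omega
\ \ge\ \epsilon^2\bigl(n/4-CMN\epsilon^2\bigr),
\end{align*}
by (\ref{count}) and Lemma \ref{lm:lr}. Now $M\epsilon^2\le C\kappa^2$ and
$N\le nT/\tau$. Fix $\kappa$ so small that $CMN\epsilon^2\le n/8$. Then
${\cal R}\ge\kappa^2h^{2\beta}/8\ge cR_\Delta$.
\hfill$\Box$

\section*{References}
\begin{description}
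\item{} Assouad, P. (1983). Deux remarques sur l'estimation.
{\em C. R. Acad. Sci. Paris S\'er. I} {\bf 296}, 1021--1024.

\item{} Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for
on-line density estimation with the exponential family of distributions.
{\em Machine Learning} {\bf 43}, 211--246.

\item{} Bandi, F. M. and Moloche, G. (2018). On the functional estimation of
multivariate diffusion processes. {\em Econometric Theory} {\bf 34}, 896--946.

\item{} Brugi\`ere, P. (1993). Th\'eor\`eme de limite centrale pour un
estimateur non param\'etrique de la variance d'un processus de diffusion
multidimensionnelle. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 29},
357--389.

\item{} Chorowski, J. (2018). Nonparametric volatility estimation in scalar
diffusions: Optimality across observation frequencies. {\em Bernoulli}
{\bf 24}, 2934--2990.

\item{} Chou, K. C., Willsky, A. S. and Benveniste, A. (1994). Multiscale
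recursive estimation, data fusion, and regularization.
{\em IEEE Trans. Automat. Control} {\bf 39}, 464--478.

\item{} Dvoretzky, A. and Erd\H os, P. (1951). Some problems on random walk in
space. {\em Proc. Second Berkeley Symp. Math. Statist. Probab.}, 353--367.

\item{} Ella-Mintsa, E. M. (2025). Minimax rates of convergence for the
nonparametric estimation of the diffusion coefficient from time-homogeneous
SDE paths. arXiv:2501.15933.

\item{} Florens-Zmirou, D. (1993). On estimating the diffusion coefficient
from discrete observations. {\em J. Appl. Probab.} {\bf 30}, 790--804.

\item{} Foster, D. P. and Nelson, D. B. (1996). Continuous record asymptotics
for rolling sample variance estimators. {\em Econometrica} {\bf 64}, 139--174.

\item{} Friedman, A. (1975). {\em Stochastic Differential Equations and
Applications}, Vol. 1. Academic Press: New York.

\item{} Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for
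online nonparametric regression. arXiv:1502.07697.

\item{} Gloter, A. and Yoshida, N. (2026). Risk comparison theorems and
application to deep learning of diffusion coefficients. arXiv:2609.13898.

\item{} Han, Y., Jana, S. and Wu, Y. (2021). Optimal prediction of Markov
chains with and without spectral gap. arXiv:2106.13947.

\item{} Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient.
{\em Bernoulli} {\bf 5}, 447--481.

\item{} Hoffmann, M. (2001). On estimating the diffusion coefficient:
parametric versus nonparametric. {\em Ann. Inst. H. Poincar\'e Probab.
Statist.} {\bf 37}, 339--372.

\item{} Hoffmann, M. and Ray, K. (2022). Nonparametric Bayesian estimation in
a multidimensional diffusion model with high frequency data. arXiv:2211.12267.

\item{} Jacod, J. (2000). Non-parametric kernel estimation of the coefficient
of a diffusion. {\em Scand. J. Statist.} {\bf 27}, 83--96.

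\item{} Krylov, N. V. (1980). {\em Controlled Diffusion Processes}.
Springer: New York.

\item{} Krylov, N. V. and Safonov, M. V. (1981). A certain property of
solutions of parabolic equations with measurable coefficients.
{\em Math. USSR-Izv.} {\bf 16}, 151--164.

\item{} Kuzborskij, I. and Cesa-Bianchi, N. (2020). Locally-adaptive
nonparametric online learning. arXiv:2002.01882.

\item{} Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968).
{\em Linear and Quasi-linear Equations of Parabolic Type}. American
Mathematical Society: Providence.

\item{} Rokhlin, D. B. (2025). A hierarchical Vovk-Azoury-Warmuth forecaster
with discounting for online regression in RKHS. arXiv:2506.22631.

\item{} Rokhlin, D. B. and Karapetyants, G. A. (2026). Dynamic regret for
online regression in RKHS via discounted VAW and subspace approximation.
arXiv:2604.25021.

\item{} Shoji, I. (2006). Semiparametric estimation of volatility functions of
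diffusion processes from discretely observed data. arXiv preprint, May 2006.

\item{} Vovk, V. (2001). Competitive on-line statistics.
{\em Int. Statist. Rev.} {\bf 69}, 213--248.

\item{} Yang, Y. and Barron, A. (1999). Information-theoretic determination of
minimax rates of convergence. {\em Ann. Statist.} {\bf 27}, 1564--1599.
\end{description}

\end{document}
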